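\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Nonexistence of von Neumann--Morgenstern Solutions for\\ Exclusive Bilateral Exchanges in Non-bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that the stable set theory of von Neumann and Morgenstern can fail to make any prediction for exclusive bilateral exchange in a non-bipartite network. First, we give a network of fourteen actors with transferable payoffs in which no stable set consists only of efficient exchanges, that is, of outcomes that maximize the total payoff and involve no payments to third parties. The failure persists under all small changes of the link weights. Thus the existence theorem for assignment games, conjectured by Shubik and proved by N\'u\~nez and Rafels, does not extend to general networks, even generically. Second, we consider linear Pareto frontiers with slopes arbitrarily close to $-1$ and no payments to third parties. We give a network that has no stable set at all, efficient or not, and we prove that deciding existence is NP-hard in this class.
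\end{abstract}

\section{Introduction}

In this paper we show that a network whose actors each trade with at most one neighbor may have no stable standard of behavior. Mani, Ozdaglar and Pentland \cite{MOP} prove that pair-wise stable exchanges exist in bipartite networks, for a general class of preferences. The networks of exchange theory \cite{CE,KT} need not be bipartite, and pair-wise stability already fails on a triangle. The classical remedy is the stable set, or solution, of von Neumann and Morgenstern \cite{vNM}, in which an objection counts only if it leads to an outcome that is itself accepted. The triangle has such a solution: two actors split evenly and the third is left out. It is natural to hope that every exchange network has one. We prove two results to the contrary. With transferable payoffs, there is an open set of weights on a fourteen-actor network for which no solution consists only of efficient exchanges (Theorem \ref{thm:TU}). With linear frontiers arbitrarily close to the transferable case, there may be no solution at all, and deciding existence is NP-hard (Theorem \ref{thm:linear}).

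The closest earlier work concerns the assignment game \cite{SS}. Shubik \cite{Shubik} proposed a candidate solution for each optimal matching, and N\'u\~nez and Rafels \cite{NR} proved that it is the unique solution that excludes third-party payments with respect to that matching. Our first theorem shows that the existence part of their result depends on the network being bipartite. Games without solutions were found by Stearns (see \cite{Aumann}) and Lucas \cite{Lucas}, using coalitions of more than two players. In our games all power lies with pairs. When the terms of each partnership are fixed, marriage markets have a unique solution \cite{Ehlers,Wako}. Faenza, Stein and Wan \cite{FSW} show that roommate markets may have none and that finding one is coNP-hard. However, their basic example, a triangle with cyclic preferences, does not carry over to divisible exchange, since the actors can then compromise. In fact we use the solution of such a triangle as a building block. Karmokar and Mishra \cite{KM} prove generic existence for job matching with salaries under a narrower relation, in which the objecting agents must be matched to each other in the dominating outcome. We use the classical relation, as in \cite{vNM,NR}.

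The rest of the paper is arranged as follows. Section 2 gives the model, section 3 the game and section 4 the solution concept. Section 5 treats transferable payoffs and section 6 treats linear frontiers. These two sections are independent of each other, and the only outside result they use is the NP-hardness of satisfiability.

\section{Model}

This section describes the network and the exchanges available on each link.

\subsection{Network}

A {\bf network} is a finite undirected graph $(N,E)$ of actors and links. It need not be bipartite. Exchange is {\bf exclusive}: the links on which exchanges take place form a matching.

\subsection{Bilateral Exchanges}

In \cite{MOP} the rational and efficient exchanges on a link are shown to form a continuous, strictly decreasing frontier of payoffs. We take the frontier as the primitive, and we need only linear ones. Each link $ij$ has two positive {\bf intercepts} $a_{ij}$ and $a_{ji}$, the largest payoffs that $i$ and $j$ can get from it. The link is {\bf feasible} at a payoff vector $x\in\mathbf{R}_+^N$ if
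\[
\frac{x_i}{a_{ij}}+\frac{x_j}{a_{ji}}\le 1 .
\]
It is {\bf tight} at $x$ if equality holds, and it {\bf blocks} $x$ if the inequality is strict.

A link with $a_{ij}=a_{ji}=w$ has {\bf weight} $w$. Its two actors simply divide the amount $w$. Payoffs are {\bf transferable} if all links are of this kind.

\section{Network Exchange Game}

An {\bf outcome} is a vector $x\in\mathbf{R}_+^N$ for which some matching of links feasible at $x$ covers every actor with a positive payoff. Such a matching {\bf supports} $x$. When we speak of partners in an outcome, we have fixed a supporting matching. The outcome is {\bf pair-wise stable} if no link blocks it.

With transferable payoffs, an {\bf efficient exchange} is an outcome whose total payoff equals the maximum weight of a matching. An {\bf imputation} is any nonnegative vector with this total, so it may involve payments to third parties.

A vector $y$ {\bf dominates} $x$ {\bf through} the link $ij$ if $ij$ is feasible at $y$, $y_i>x_i$ and $y_j>x_j$. Allowing larger coalitions gives the same relation. Indeed, if a coalition can afford its payoffs in $y$ and these are all positive, then it contains a link that is feasible at $y$. For transferable payoffs this remains true when the coalition may pool its earnings.

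\section{Solution Concept}

We use the solution concept of \cite{vNM}.

\begin{defn}
Let $X\subseteq\mathbf{R}_+^N$. A set $V\subseteq X$ is a {\bf solution on} $X$ if no member of $V$ dominates a member of $V$, and every vector in $X\setminus V$ is dominated by a member of $V$. A {\bf solution of the network} is a solution on the set of all outcomes.
\end{defn}

Given a solution $V$, call a link {\bf safe} at $x$ if no member of $V$ dominates $x$ through it. We will use the following facts without further reference.

\begin{Lemma}
Let $V$ be a solution on a nonempty set $X$.
\begin{enumerate}
\item A vector $x\in X$ is in $V$ if and only if all links are safe at $x$. The set $V$ is nonempty and closed in $X$.
\item A link that does not block $x$ is safe at $x$. The safety of $ij$ depends only on $(x_i,x_j)$, and is preserved when these payoffs are raised.
\item If $X$ is the set of all outcomes, every link of a matching that supports a member of $V$ is tight at that member.
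\end{enumerate}
\end{Lemma}

\begin{proof}
Claims 1 and 2 follow from the definitions, since the vectors dominated by a given $y$ form an open set. If a supporting link of $y\in V$ is not tight, raise both of its payoffs slightly. The new outcome is in $V$ by claims 1 and 2, and it dominates $y$. This contradiction proves claim 3.
\end{proof}

\section{Nonexistence of Efficient Solutions with Transferable Payoffs}

The network of this section has seven actors $b,c,e,f,k,m,r$ and seven partners $b',c',e',f',k',m',r'$. Let $\mu$ be the matching $\{bb',cc',ee',ff',kk',mm',rr'\}$. The links and their weights are as follows.
\begin{center}
\begin{tabular}{l|r}
links & weight\\ \hline
the seven links of $\mu$ & 100\\
$be,\ be',\ cf,\ cf'$ & 148\\
$b'c',\ bm',\ bk',\ cr'$ & 100\\
$me,\ rf$ & 70\\
$kr,\ mr$ & 27\\
$mk$ & 20
\end{tabular}
\end{center}
The triangles $bee'$ and $cff'$, joined by the path $b,b',c',c$, rule out pair-wise stability. The other links make the standard of behavior in each triangle depend on the standard in the other one, in two incompatible ways.

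\begin{proposition}
The matching $\mu$ is the unique matching of maximum weight.
\end{proposition}

\begin{proof}
The weight of $\mu$ is $700$. A matching with at most six links has weight at most $2\cdot148+4\cdot100=696$. A perfect matching contains $ee'$, since otherwise it contains $be'$ and $me$ and leaves $m'$ uncovered. Likewise it contains $ff'$. So it has no link of weight $148$, and it reaches $700$ only if all its links have weight $100$. It then contains $mm'$, $kk'$ and $rr'$, and therefore equals $\mu$.
\end{proof}

The efficient exchanges thus form a compact box $B$, in which each link of $\mu$ divides its weight. We write $b,c,k,m,r$ also for the payoffs of these actors, put $s=x_e-50$ and $t=x_f-50$, and write a point of $B$ as
\[
(b,m,k,s\mid c,r,t).
\]
The two parts are its {\bf left half} and its {\bf right half}. The links of $\mu$ are tight on $B$. Each other link blocks a point exactly when its inequality below fails, and is feasible exactly when the inequality fails or holds with equality.
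\begin{center}
\begin{tabular}{ll|ll|ll}
\multicolumn{2}{c|}{left links}&\multicolumn{2}{c|}{right links}&\multicolumn{2}{c}{cross links}\\ \hline
$be$ & $b+s\ge98$ & $cf$ & $c+t\ge98$ & $b'c'$ & $b+c\le100$\\
$be'$ & $b-s\ge98$ & $cf'$ & $c-t\ge98$ & $kr$ & $k+r\ge27$\\
$bm'$ & $b\ge m$ & $cr'$ & $c\ge r$ & $mr$ & $m+r\ge27$\\
$me$ & $m+s\ge20$ & $rf$ & $r+t\ge20$ & &\\
$bk'$ & $b\ge k$ & & & &\\
$mk$ & $m+k\ge20$ & & & &
\end{tabular}
\end{center}
A primed actor gains when her partner loses. For example, a point that dominates through $bm'$ has a larger $b$ and a smaller $m$.

In the next four lemmas we suppose that $V$ is a solution on $B$.

\begin{Lemma}\label{lem:frozen}
Every member of $V$ with $b<98$ has $s=0$. The link $be$ is safe whenever $s\ge0$, and $be'$ is safe whenever $s\le0$. The same statements hold for $c,t,cf,cf'$.
\end{Lemma}

\begin{proof}
Since $V$ is nonempty and compact, it has a member with the least $c$. Replace the left half of this member by $(98,40,40,0)$. The right links remain safe. The left links and $kr,mr$ do not block. The link $b'c'$ is safe because no member has a smaller $c$. So the new point is in $V$. It dominates every point with $b<98$ and $s\neq0$, through $be$ or $be'$. This proves the first claim.

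A member that dominates a point with $s\ge0$ through $be$ must have $s>0$ and $b+s\le98$, contrary to the first claim. The argument for $be'$ is symmetric. On the right, take a member with the least $b$ and replace its right half by $(98,40,0)$.
\end{proof}

Say that {\bf the left is live} if some member of $V$ has $s>0$ and $m<20$. Say that {\bf the right is live} if some member has $t>0$ and $r<20$.

\begin{Lemma}\label{lem:live}
If the left is live, every member of $V$ with $s=0$ has $m\ge20$. If the left is not live, $me$ is safe whenever $s=0$. The same statements hold for the right, with $t,r,rf$.
\end{Lemma}

\begin{proof}
Take a member with $s>0$ and $m<20$. It has $b\ge98$. For small $\delta>0$, lower $s$ to $\delta$ and raise $m$ to $20-\delta$. Only $e$ and $m'$ lose. The link $be$ is safe by lemma \ref{lem:frozen}, the link $me$ is tight, and $bm'$ does not block. So the new point is in $V$. It dominates every point with $s=0$ and $m<20-\delta$, and $\delta$ can be arbitrarily small.

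Conversely, a member that dominates a point with $s=0$ through $me$ has $s>0$ and $m<20$, so it makes the left live. The proof for the right is the same.
\end{proof}

Call a half {\bf safe} if all links on its side are safe at it. Two safe halves form a member of $V$ if no cross link blocks. By lemma \ref{lem:frozen}, the half $(b,m,k,0)$ is safe if $20\le m\le b$ and $k\le b$, and the half $(c,r,0)$ is safe if $20\le r\le c$.

\begin{Lemma}\label{lem:halves}
The following halves are also safe.
\begin{enumerate}
\item $(b,20,b,0)$ for $b\in\{3,4\}$, if the left is live.
\item $(b,10,10,0)$ for every $b$, if the left is not live.
\item $(c,20,0)$ for every $c$, if the right is live.
\item $(c,r,0)$ for $r\le c$, if the right is not live.
\end{enumerate}
\end{Lemma}

\begin{proof}
The links $be,be',cf,cf'$ are safe in all cases by lemma \ref{lem:frozen}.

In claim 1 the only other blocking link is $bm'$. A member that dominates through it has $b\le m<20$. It then has $s=0$, contrary to lemma \ref{lem:live}. Claim 3 is proved in the same way, and claim 4 follows directly from lemma \ref{lem:live}.

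For claim 2, the link $me$ is safe whenever $s=0$. Hence $V$ contains
\[
y=(10,10,10,0\mid45,40,0)\quad\text{and}\quad z^{\lambda}=(45,\lambda,20-\lambda,0\mid45,40,0),\quad 0\le \lambda\le20 .
\]
Since $mk$ is tight at the half in question, only $bm'$ and $bk'$ remain. A member that dominates the half through $bm'$ has $b\le m<10$. It has $k\le10$, or else $y$ would dominate it through $bk'$. Then $m+k<20$, so some $z^\lambda$ dominates it through $mk$, a contradiction. The same argument with $m$ and $k$ interchanged applies to $bk'$.
\end{proof}

\begin{Lemma}\label{lem:jump}
Every member of $V$ with $t>0$ has $b\le3$. Every member with $s>0$ has $c\le3$.
\end{Lemma}

\begin{proof}
Lemma \ref{lem:halves} gives a safe left half with $b=3$, whether or not the left is live. Together with $(97,40,0)$ it forms a member of $V$ at which $b'c'$ is tight. This member dominates every point with $b>3$ and $c>97$. A member with $t>0$ has $c\ge98$, so it has $b\le3$. For the second claim, combine $(97,40,40,0)$ with a safe right half that has $c=3$.
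\end{proof}

We now state the first theorem.

\begin{Theorem}\label{thm:TU}
Consider the network above, with the given weights or with any weights sufficiently close to them. Let $X\subseteq\mathbf{R}_+^N$ be any set that contains all efficient exchanges, such as the set of imputations or the set of outcomes. Then no solution on $X$ consists only of efficient exchanges. In particular, there is no solution on the set of efficient exchanges.
\end{Theorem}

\begin{proof}
A solution on $X$ that is contained in $B$ is a solution on $B$. Suppose that $V$ is one. We prove four implications.

\emph{If the left is live, the right is not.} By lemma \ref{lem:halves}, $V$ contains $(4,20,4,0\mid45,40,0)$. Through $bk'$, this forces every member with $b\le3$ to have $k\le4$. Also $V$ contains $(45,40,6,0\mid45,21,0)$, which dominates through $kr$ every point with $k\le4$ and $r<20$. By lemma \ref{lem:jump}, no member has $t>0$ and $r<20$.

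\emph{If the right is not live, the left is not live.} By lemma \ref{lem:halves}, $V$ contains $(45,40,40,0\mid4,4,0)$. Through $cr'$, this forces every member with $c\le3$ to have $r\le4$. Also $V$ contains $(45,21,40,0\mid45,6,0)$, which dominates through $mr$ every point with $m<20$ and $r\le4$. By lemma \ref{lem:jump}, no member has $s>0$ and $m<20$.

\emph{If the left is not live, the right is live.} Both halves of $(0,10,10,0\mid99,\,19.9,\,0.5)$ are safe, the left by lemma \ref{lem:halves} and the right because no right link blocks. No cross link blocks. So this point is in $V$.

\emph{If the right is live, the left is live.} In the same way, $(99,\,19.9,\,40,\,0.5\mid0,20,0)$ is in $V$.

Thus the left is live if and only if it is not live, a contradiction.

Now change the weights slightly. The matching $\mu$ remains the unique optimum. Measure $s$ from the payoff of $e$ at which all three links of the triangle $bee'$ are tight, and measure $t$ similarly. The thirteen inequalities keep their form, with additive constants that depend continuously on the weights. Read the thresholds $98$ and $20$ in the lemmas, and in the definition of live, as the new constants of the corresponding links. Move each point named above so that its tight links stay tight, keeping $s=0$ and $t=0$ where they occur. A small move suffices. The equations of $bm',bk',mk$ have a unique solution, which replaces $b=m=k=10$. Every other tight equation is solved for a coordinate of its own: $be$ and $be'$ together for $b$, $cf$ and $cf'$ together for $c$, $me$ for $m$, $rf$ or $cr'$ or $mr$ for $r$, $bk'$ or $mk$ or $kr$ for $k$, and $b'c'$ for the coordinate that was $97$. All remaining comparisons between constants are strict. Hence the same proof applies.
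\end{proof}

\section{Nonexistence of Solutions with Linear Frontiers}

Theorem \ref{thm:TU} does not exclude solutions that contain inefficient outcomes. In this section we tilt some frontiers slightly and exclude all solutions of the network. We reduce their existence to a finite problem on graphs.

\subsection{Switches}

Fix an integer $Q\ge20$, and put $P=Q+10$ and $q=PQ/(P+Q)$. Note that $q>10$. We consider networks built from {\bf buyers} and {\bf sellers} as follows.
\begin{itemize}
\item A {\bf trade link} joins a buyer to a seller and has weight $1$.
\item A {\bf conflict link} joins two buyers and has weight $4$. Every buyer has at least one. A set of buyers is {\bf compatible} if no conflict link joins two of them.
\item Each buyer $v$ has two further neighbors $a,b$ of her own. The three form a triangle, the {\bf switch} of $v$, and $a,b$ have no other links. On each of the links $va$, $ab$, $bv$, the actor named first has intercept $P$ and the other has intercept $Q$.
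\end{itemize}
The {\bf state} of a switch is the triple $(x_v,x_a,x_b)$. The only triple at which all three links are tight is $(q,q,q)$. An actor of a switch whose payoff exceeds $4$ is matched inside the switch. Therefore
\begin{equation}\label{eq:two}
\text{if two actors of a switch get at least $q$, they get exactly $q$ and the third gets at most $4$.}
\end{equation}
The next lemma shows that every solution treats every switch like the three-point solution of the triangle in \cite{vNM}. A buyer can thus be either withdrawn from the market or available to it.

\begin{Lemma}\label{lem:switch}
Let $V$ be a solution of the network.
\begin{enumerate}
\item The links of a switch are safe at every state in which two of its actors get $q$.
\item In every member of $V$, the buyers with payoff below $1$ are compatible.
\end{enumerate}
\end{Lemma}

\begin{proof}
Call a state \emph{safe} if the three links of the switch are safe at it. Call it \emph{closed} if $x_v\ge5$ and it is supported by the single link $va$ or the single link $bv$.

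\emph{Step 1: every safe closed state occurs in a member of $V$.} Consider the closed state
\[
\sigma=\bigl(5,\ 0,\ P(1-5/Q)\bigr).
\]
The link $bv$ is tight. The last coordinate exceeds $Q$, so $ab$ does not block. Thus, if $\sigma$ is not safe, some $y\in V$ has $y_v>5$ and $y_a>0$. In that case $v$ is matched with $a$ in $y$, and the state of $y$ is safe and closed. So every switch has a safe closed state. Choose any such state for each switch, and give the sellers zero. No trade link or conflict link blocks this outcome, so it is in $V$.

\emph{Step 2: suppose that some $u\in V$ has $u_a>0$ and $u_b>0$.} We prove claim 1 for this switch. In $u$ the actors $a,b$ are partners, so $u_v\le4$ and $u_b<Q$. The state $\sigma$ would dominate $u$ through $bv$. By step 1 it is not safe, so there is $y\in V$ with $y_v>5$, $y_a>0$ and $y_b=0$. If $y_a>u_a$, then $y$ dominates $u$ through $va$. If $y_a<u_a$, then $u$ dominates $y$ through $ab$. Hence $u_a=y_a$. The same argument shows that every member in which $a$ and $b$ are both positive gives $y_a$ to $a$.

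Move the state of $y$ slightly along the frontier of $va$, in favor of $a$. The new state is closed and would dominate $u$, so it is not safe. The link $va$ is tight at it, and $ab$ is safe by the previous paragraph. So it is dominated through $bv$ by some $z\in V$. Then $z_v>5$, $z_b>0$ and $z_a=0$. Comparing $z$ with $u$ on the links $bv$ and $ab$ gives $z_b=u_b$. Comparing $z$ with $y$ on the links $bv$ and $va$ gives $z_v=y_v$.

Supporting links are tight, so all three links are tight at $(y_v,u_a,u_b)$. This triple is therefore $(q,q,q)$. The members $u,y,z$ dominate every outcome in which two actors of the switch get less than $q$. By \eqref{eq:two}, no member gives an actor of the switch more than $q$. Claim 1 follows for this switch.

\emph{Step 3: every switch has a safe state with $x_v=2$, $x_a>0$, $x_b>0$ and $ab$ tight.} If step 2 applies, take $(2,q,q)$. Otherwise no member makes both $a$ and $b$ positive, so $ab$ is safe everywhere. A state $(x_v,x_a,0)$ with $va$ tight and $Q<x_v<P$ is then safe and closed, so it occurs in $V$. A member $y$ with $y_b>0$ would have $y_a=0$ and $y_v\le Q$, and would be dominated by this state through $va$. So $b$ gets zero throughout $V$, and $bv$ is safe everywhere. Now any state $(2,x_a,x_b)$ with $ab$ tight and $Q<x_a<P$ is as required.

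\emph{Step 4.} Take a conflict link $vv'$. Give the switches of $v$ and $v'$ the states of step 3, and match $v$ with $v'$. Give all other switches safe closed states, and give the sellers zero. No trade link or conflict link blocks, so this outcome is in $V$. Hence step 2 applies to both switches. Since every buyer has a conflict link, claim 1 holds for all switches. This member also dominates every outcome in which both $v$ and $v'$ get less than $2$, which proves claim 2.
\end{proof}

Given a solution $V$, call a trade link $vh$, with buyer $v$, {\bf enforced} if for every $\delta>0$ some $y\in V$ has
\[
y_v>1-\delta,\qquad y_h>0,\qquad y_v+y_h\le1 .
\]
For a set $K$ of trade links and a set $L$ of buyers, let $K(L)$ be the set of sellers joined to $L$ by links of $K$. A {\bf $K$-closed trade} is a matching of trade links whose set of buyers $L$ is compatible and whose set of sellers $T$ contains $K(L)$. It {\bf spans} all the trade links between $L$ and $T$. Its {\bf outcome at level} $\lambda\in(0,1)$ is the following. The switches of $L$ have state $(\lambda,q,q)$, the sellers in $T$ get $1-\lambda$, the other switches have state $(q,q,0)$, and the other sellers get zero.

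\begin{Lemma}\label{lem:rules}
Let $V$ be a solution of the network and let $K$ be its set of enforced links.
\begin{enumerate}
\item If $y\in V$, $vh\in K$ and $y_v<1$, then $h$ is matched in $y$ to a buyer with payoff below $1$.
\item Every link spanned by a $K$-closed trade is in $K$.
\end{enumerate}
\end{Lemma}

\begin{proof}
In claim 1 we have $y_h>0$, since otherwise $y$ is dominated through $vh$. The claim follows.

For claim 2, consider the outcome of the trade at level $\lambda$. The switch links are safe by lemma \ref{lem:switch}. No conflict link blocks, and no trade link at a buyer outside $L$ blocks. The spanned links are tight. The remaining links join $L$ to sellers outside $T$. They are not enforced, so they are safe when $\lambda$ is close enough to $1$. For all such $\lambda$ the outcome is in $V$, which shows that the spanned links are enforced.
\end{proof}

\subsection{Selections}

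A {\bf paired graph} is a graph $H$ with at least two edges whose vertices are partitioned into pairs $\{o,\bar o\}$, with no edge inside a pair. A {\bf selection} is a set $J$ of vertices, with at most one from each pair, such that
\begin{center}
a pair meets $J$ if and only if neither of its vertices has a neighbor in $J$.
\end{center}
In particular, no two vertices of a selection are adjacent.

The network $G(H)$ has one seller for each vertex of $H$, and three kinds of buyers. Each pair has an {\bf owner}, with trade links to its two vertices. Each edge has a {\bf relay}, with trade links to its two ends. Each vertex has an {\bf anchor}, with a trade link to that vertex. Conflict links join every two relays, every two anchors, and every anchor to every owner. Each buyer has her switch.

\begin{proposition}\label{prop:equiv}
The network $G(H)$ has a solution if and only if $H$ has a selection.
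\end{proposition}

\begin{proof}
\emph{From a solution to a selection.} Let $V$ be a solution with enforced links $K$. An anchor matched to her seller is a $K$-closed trade. So is the anchor of $o$ matched to $o$, together with the relay of an edge $op$ matched to $p$. By lemma \ref{lem:rules}, all trade links of anchors and relays are in $K$. Let $w$ own $\{o,\bar o\}$. If $w\bar o\notin K$, then $\{wo\}$ is a $K$-closed trade, so $wo\in K$. Thus each owner has at least one link in $K$. Define
\[
J=\{o:\ w\bar o\notin K\text{ for the owner $w$ of }\{o,\bar o\}\}.
\]
A pair has at most one vertex in $J$, and it has none exactly when both links of its owner are in $K$.

Suppose that $o$ has a neighbor $p\in J$. Let $w$ and $w'$ own the pairs of $o$ and $p$, and let $g$ be the relay of $op$. Then
\begin{equation}\label{eq:trade}
\{w\bar o,\ go,\ w'p\}
\end{equation}
is a $K$-closed trade that spans both links of $w$. So the pair of $o$ does not meet $J$.

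Conversely, suppose that both links of an owner $w$ are in $K$. Then some $y\in V$ has $y_w<1$. Let $L$ be the set of buyers with payoff below $1$ in $y$. It is compatible and contains $w$, so it has no anchor and at most one relay. By lemma \ref{lem:rules}, both sellers of $w$ are matched into $L$. One of them, say $o$, is not matched to $w$. So it is matched to the relay $g\in L$ of some edge $op$. Since $gp\in K$, the seller $p$ is also matched into $L$, necessarily to its owner $w'$. No buyer in $L$ remains who could be matched to $\bar p$. Lemma \ref{lem:rules} now gives $w'\bar p\notin K$, so $o$ has the neighbor $p\in J$. Hence $J$ is a selection.

\emph{From a selection to a solution.} Let $J$ be a selection. Let $K$ consist of all trade links except the links $w\bar o$ with $o\in J$ and $w$ the owner of $\{o,\bar o\}$. We first prove that for every compatible set $L$,
\begin{equation}\label{eq:hall}
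|K(L)|\ge|L|,\ \text{ strictly if a trade link outside $K$ joins $L$ to $K(L)$.}
\end{equation}
If $L$ contains an anchor, it contains at most one other buyer, a relay, and \eqref{eq:hall} is immediate. Otherwise $L$ consists of some number $n$ of owners and at most one relay. The sets $K(\{w\})$ of the owners are nonempty and lie in different pairs. This settles the case without a relay. With a relay, $|K(L)|=n$ would force every owner in $L$ to have a single $K$-neighbor, and both ends of the relay to be among these neighbors. That would give two adjacent vertices of $J$. So $|K(L)|\ge n+1=|L|$.

Suppose further that $w\bar o\notin K$ with $w\in L$ and $\bar o\in K(L)$. Then $o\in J$, and the relay belongs to an edge $\bar op$, so $p\notin J$. The seller $\bar o$ is a $K$-neighbor of no owner. The seller $p$ is either a $K$-neighbor of no owner in $L$, or one of two $K$-neighbors of such an owner. So $|K(L)|\ge n+2$, which proves \eqref{eq:hall}.

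Let $V$ be the set of outcomes $x$ such that
\begin{enumerate}
\item[(a)] in each switch at least two actors get at least $q$;
\item[(b)] no conflict link $vv'$ has $x_v<3$, $x_{v'}<3$ and $x_v+x_{v'}<4$;
\item[(c)] no link of $K$ blocks $x$.
\end{enumerate}
Let $y\in V$, and let $L$ be its set of buyers with payoff below $1$. By (b), $L$ is compatible. By (c), every seller in $K(L)$ has a positive payoff, and every seller with a positive payoff is matched into $L$. By \eqref{eq:hall}, $L$ is matched onto $K(L)$, all other sellers get zero, and no trade link outside $K$ joins $L$ to $K(L)$.

We check that $y$ dominates no $x\in V$. Domination through a switch link is excluded by (a) and \eqref{eq:two}, and domination through a link of $K$ by (c). Domination through another trade link $vh$ needs $y_h>0$ and $y_v<1$. That link would join $L$ to $K(L)$, which is impossible. If $y$ dominates $x$ through a conflict link, then by (b) one end $v$ has $3\le x_v<y_v\le4$. By (a), $v$ is matched outside her switch in $y$, and hence along a conflict link. Her partner is then in $L$ but is not matched to a seller, a contradiction.

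It remains to dominate every outcome outside $V$. Giving each switch the state $(q,q,0)$ or $(q,0,q)$, and the sellers zero, yields a member of $V$. Further members arise from a conflict link $vv'$ and a number $\lambda\in[1,3]$, by changing the states of these two switches to $(\lambda,q,q)$ and $(4-\lambda,q,q)$. Together these members dominate every outcome that violates (a) or (b). Finally, every link of $K$ is spanned by a $K$-closed trade. For anchors and relays we use the trades given at the start of the proof. For an owner $w$ with a vertex $o\in J$ we use $\{wo\}$. For any other owner we use \eqref{eq:trade}, which exists because $J$ is a selection. The outcomes of these trades are in $V$ at every level $\lambda\in(0,1)$, and they dominate every outcome that violates (c). So $V$ is a solution.
\end{proof}

The next lemma uses an unsolvable gadget to force a choice, as in Chv\'atal's proof that the existence of a kernel in a digraph is NP-hard \cite{Chvatal}.

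\begin{Lemma}\label{lem:selection}
There is a paired graph $H_5$ with five pairs and twenty edges that has no selection. Deciding whether a paired graph has a selection is NP-hard.
\end{Lemma}

\begin{proof}
Take pairs $\{\alpha_i,\beta_i\}$ for $i$ modulo $5$. Join $\alpha_i$ to both vertices of pair $i+1$, and join $\beta_i$ to both vertices of pair $i+2$. Any two pairs can be ordered so that each vertex of the second has a neighbor in the first. So a selection has at most one vertex. It cannot be empty. It cannot be $\{\alpha_i\}$, because $\alpha_i$ has no neighbor in pair $i+2$. It cannot be $\{\beta_i\}$, because $\beta_i$ has no neighbor in pair $i+1$.

Now take a formula in conjunctive normal form with nonempty clauses. For each variable, make a pair of its two literals, add a separate copy of $H_5$, and join both literals to all vertices of the copy. For each clause, add a pair and join both of its vertices to the literals of the clause.

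The true literals of a satisfying assignment form a selection. Conversely, let $J$ be a selection. If $J$ missed the pair of a variable, it would restrict to a selection of that variable's copy of $H_5$. So $J$ contains one literal of each variable. No literal then has a neighbor in $J$, so $J$ misses every clause pair. Each clause pair therefore has a neighbor in $J$, which is a literal of the clause. So the formula is satisfiable.
\end{proof}

We now state the second theorem.

\begin{Theorem}\label{thm:linear}
Fix $\varepsilon>0$, and consider networks with linear frontiers and integer intercepts such that $a_{ij}\le(1+\varepsilon)a_{ji}$ for both orders of every link. There is such a network with $115$ actors that has no solution on its set of outcomes. Deciding whether such a network has a solution is NP-hard.
\end{Theorem}

\begin{proof}
Choose $Q\ge\max\{20,10/\varepsilon\}$, so that $P/Q\le1+\varepsilon$. The network $G(H_5)$ has $10$ sellers and $5+20+10=35$ switches, and so $115$ actors. It has no solution by proposition \ref{prop:equiv} and lemma \ref{lem:selection}. Since $G(H)$ can be built from $H$ in polynomial time, the same two statements give NP-hardness.
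\end{proof}

\section{Conclusion}

We have shown that passing from pair-wise stability to von Neumann--Morgenstern stability does not restore existence for exclusive exchange in non-bipartite networks. With transferable payoffs, solutions made of efficient exchanges can fail to exist on an open set of weights. With linear frontiers arbitrarily close to the transferable case, solutions can fail to exist altogether. We have not settled whether every network with exactly transferable payoffs has a solution once inefficient outcomes or payments to third parties are admitted into it.

\end{document}
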